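# Optimal Incoherent Partitions of an Anisotropic Image Dictionary and Application to M-Term Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The M-Term Pursuit (MTP) selects atoms in batches from $L$ sub-dictionaries that are assumed to be mutually incoherent. This paper determines how closely the assumption can be met by anisotropic Gaussian and ridge atoms on an $n\times n$ image. Atoms are counted with the density of a uniformly fine sampling, and the sub-dictionaries have equal size. We study the smallest fraction of atoms, over all partitions, whose removal brings the coherence between sub-dictionaries down to $\mu$. For $L\to\infty$, $L\le n^{1-\epsilon}$ and $L^{-O(1)}\le\mu\le\mu_0<1$, this fraction is asymptotic to $\min\{\frac12\ln L,\operatorname{arccosh}\mu^{-2}\}/\ln n$. In this range, the space partition used by MTP is asymptotically optimal exactly when $\mu\le L^{-1/4+o(1)}$. For fixed $\mu$, we also find the leading constant when $L$ is a larger power of $n$, away from the values $n,n^{4/3},n^{3/2},\dots$ at which it jumps. The lower bounds rest on a point-line incidence inequality, and are matched by partitions that combine position and orientation.**

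***Index Terms*—Sparse approximation, M-Term Pursuit, dictionary partition, coherence, anisotropic atoms, lower bounds.**

## I. Introduction

This paper studies the problem of splitting a redundant image dictionary into parts that are nearly orthogonal to each other. Such a splitting lets a greedy algorithm choose one atom in every part at once, whereas Matching Pursuit [2] chooses a single atom per iteration.

The M-Term Pursuit (MTP) of Rahmoune, Vandergheynst and Frossard [1] is built on this idea, and its error bound depends on the coherence between the parts. For images, MTP uses translated, rotated and anisotropically scaled Gaussians and Gaussian derivatives [3], sorted into $L$ blocks by the position of their centers. Its authors observe that incoherence fails for large atoms and for atoms near a block boundary. They leave open whether partitions based on scale, orientation or other features would do better.

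We answer this question for all partitions into parts of equal size, with atoms counted as in Section II-A. The cost of a partition is the fraction of atoms that must be removed to reach coherence $\mu$ between parts. Let $L\to\infty$, $L\le n^{1-\epsilon}$ and $L^{-O(1)}\le\mu\le\mu_0<1$. We show that the least cost is

$$(1+o(1))\,\frac{\min\{\tfrac12\ln L,\ \operatorname{arccosh}\mu^{-2}\}}{\ln n}.$$

The first term of the minimum corresponds to space partitioning, which therefore cannot be improved to first order when $\mu\le L^{-1/4}$. For fixed $\mu$, it is suboptimal by a factor of order $\ln L$. When $L\le n^{1/8}$ and $\mu\ge L^{-1/4}$, a simple rule achieves the second term, even for the cumulative coherence: sort the atoms shorter than $\sqrt n$ by position, and the others by orientation. For fixed $\mu$ and larger powers $L$ of $n$, we obtain the optimal cost outside a sequence of critical exponents. Finally, an order $1/\ln n$ is unavoidable for every $L\ge4$, including the value $L=64$ of [1].

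Earlier analyses of greedy algorithms usually take incoherence as a hypothesis [4], [5]. Atoms have also been clustered by correlation, for tree search [6] and for parallel coordinate descent [7]. We know of no previous lower bound for the partitions of this dictionary. The closest results concern graph separators. Thin atoms are organized like beamlets [8], whose nesting resembles a butterfly network, and logarithmic separation bounds for the butterfly are classical [9], [10]. Our construction adapts the cutting of that network into bands of levels. Hume, Mackay and Tessera [11] proved that the split oscillator group, which is generated by translations, shears and dilations of one axis, has separation profile of order $r/\log r$. These works suggest the order $1/\ln n$. The new content here is the exact leading term for the dictionary, with its dependence on $\mu$ and $L$. Our main tool is the Loomis–Whitney inequality in the Heisenberg group [12].

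Section II defines the problem and collects estimates on inner products. Section III proves the lower bounds. Section IV constructs matching partitions and compares them with space partitioning. Section V gives the consequences for MTP.

## II. Preliminaries

### A. Image Dictionary

Let $\varphi(t)=(2/\pi)^{1/4}e^{-t^2}$, $\psi_1=\varphi$ and $\psi_2(t)=(4t^2-2)\varphi(t)/\sqrt3$. The dictionary $\mathcal D\subset L^2(\mathbb R^2)$ consists of the unit-norm atoms

$$g(\mathbf x)=\frac1{\sqrt{w\ell}}\,\varphi\Big(\frac{(\mathbf x-\mathbf b)\cdot\mathbf u}{\ell}\Big)\,\psi_m\Big(\frac{(\mathbf x-\mathbf b)\cdot\mathbf v}{w}\Big),\tag{1}$$

where $\mathbf u=(\cos\theta,\sin\theta)$ and $\mathbf v=(-\sin\theta,\cos\theta)$. The parameters are the type $m\in\{1,2\}$, the center $\mathbf b\in[0,n]^2$, the direction $\theta\in\mathbb R/\pi\mathbb Z$, and the width and length $1\le w\le\ell\le n$. These are the atoms of [1, Sec. V-A], with the convention that ridges oscillate across their short axis. We identify an atom with its parameters, and use primes for those of a second atom $g'$.

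A uniformly fine sampling of $\mathcal D$ uses steps proportional to $\ell$ and $w$ along the two axes, steps proportional to $w/\ell$ in angle, and constant steps in $\ln w$ and $\ln\ell$. We therefore count atoms with the probability measure $\nu$ proportional to $w^{-2}\,d\mathbf b\,d\theta\,d(\ln w)\,d(\ln\ell)$, with equal weight on both types.

Put $H=\ln n$. A *fiber* $z=(m,\mathbf b,\theta,w)$ is the family of atoms with these parameters and arbitrary length. For $E\subseteq\mathcal D$, let $E_z\subseteq[\ln w,H]$ be the set of values of $\ln\ell$ that occur in $E$ on this fiber. Then

$$\nu(E)=\frac1{\bar H}\int|E_z|\,dQ(z),\qquad \bar H=H-\frac12+\frac1{2n^2}.\tag{2}$$

Here $|\cdot|$ is Lebesgue measure. Under the probability $Q$ the four parameters are independent, $m,\mathbf b,\theta$ are uniform, and $Q(w>W)=W^{-2}$ for $W\ge1$. In particular, for any interval $I$,

$$\nu(w>H)=O(H^{-2}),\qquad \nu(\ln\ell\in I)\le |I|/\bar H.\tag{3}$$

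### B. Dictionary Partitioning

Throughout, $L$ is a perfect square with $4\le L\le n^2$, and $0<\mu\le\mu_0$ for a fixed $\mu_0<1$. Both $L$ and $\mu$ may vary with $n$. The letter $C$ denotes constants that depend only on parameters declared to be fixed.

**Definition 1 (Costs of a partition):** A partition $\mathcal P=\{\mathcal D_1,\dots,\mathcal D_L\}$ of $\mathcal D$ is *balanced* if its parts are measurable and $\nu(\mathcal D_i)=1/L$. We associate three quantities with it.

- The *removal cost* $\delta(\mathcal P,\mu)$ is the infimum of $\nu(E)$ over measurable sets $E$ such that $|\langle g,g'\rangle|\le\mu$ for all $g\in\mathcal D_i\setminus E$ and $g'\in\mathcal D_j\setminus E$ with $i\ne j$.
- The *cumulative removal cost* $\delta_1(\mathcal P,\mu)$ is defined by a stronger requirement. For every set $\Lambda\subseteq\mathcal D\setminus E$ with at most one atom per part, and every $g\in\Lambda$, we ask that $\sum_{g'\in\Lambda\setminus\{g\}}|\langle g,g'\rangle|\le\mu$.
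- The *border fraction* $\tau(\mathcal P,\mu)$ is the measure of the set of *border atoms*, namely those $g$ with $|\langle g,g'\rangle|>\mu$ for some $g'$ in another part.

The infima over balanced partitions are denoted by $\delta^*$, $\delta_1^*$ and $\tau^*$.

The border atoms form a relatively open subset of each part, so they are measurable. Clearly $\delta\le\delta_1$ and $\delta\le\tau$. Balance excludes the trivial solution that puts all atoms in one part and reduces MTP to Matching Pursuit.

### C. Properties of the Atoms

Define

$$R_\mu=\operatorname{arccosh}\mu^{-2},\qquad\text{so that}\qquad \mu^{-2}\le e^{R_\mu}\le2\mu^{-2}.\tag{4}$$

**Property 1 (Atoms of one fiber):** Two atoms of the same fiber satisfy $\langle g,g'\rangle>\mu$ if and only if $|\ln(\ell'/\ell)|<R_\mu$.

*Proof:* The transverse factors coincide, and a Gaussian integral gives $\langle g,g'\rangle=(\cosh\ln(\ell'/\ell))^{-1/2}$. ∎

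**Property 2 (Nearby atoms):** There is $\eta=\eta(\mu_0)\in(0,1]$ such that two atoms of the same type satisfy $\langle g,g'\rangle>\mu_0$ whenever

$$|\ln(w'/w)|\le\eta,\quad|\ln(\ell'/\ell)|\le\eta,\quad|\theta'-\theta|\le\eta w/\ell,\quad \mathbf b'-\mathbf b=t\mathbf u\ \text{ with }|t|\le2\eta\ell.$$

*Proof:* Consider the affine map from the two arguments in Eq. (1) for $g$ to those for $g'$. Its coefficients differ from those of the identity by $O(\eta)$, uniformly in the parameters. The affine group acts continuously on $L^2(\mathbb R^2)$. ∎

For a unit vector $\mathbf e$, let $\sigma_{\mathbf e}^2=\ell^2(\mathbf e\cdot\mathbf u)^2+w^2(\mathbf e\cdot\mathbf v)^2$. Note that $w\le\sigma_{\mathbf e}\le\ell$.

**Property 3 (Distant atoms):** There is an absolute constant $C_0\ge1$ such that, for all $g$, $g'$ and $\mathbf e$,

$$|\langle g,g'\rangle|\le C_0\exp\Big(-\frac{(\mathbf e\cdot(\mathbf b-\mathbf b'))^2}{4(\sigma_{\mathbf e}^2+\sigma_{\mathbf e}'^2)}\Big),\tag{5}$$

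$$|\langle g,g'\rangle|\le C_0\min\Big\{\frac{\ell}{\ell'},\ \frac w{w'},\ \frac{w}{\ell'|\sin(\theta-\theta')|}\Big\}^{1/2}.\tag{6}$$

*Proof:* The function $g^2$ is at most a constant times the normal density with mean $\mathbf b$ and covariance $\ell^2\mathbf u\mathbf u^T+w^2\mathbf v\mathbf v^T$. Let $p$ be the marginal of this density along $\mathbf e$, and define $p'$ likewise. The Cauchy–Schwarz inequality on each line orthogonal to $\mathbf e$ gives $|\langle g,g'\rangle|\le C\int\sqrt{pp'}$. This integral equals the exponential in Eq. (5) multiplied by

$$\big(2\sigma_{\mathbf e}\sigma'_{\mathbf e}/(\sigma_{\mathbf e}^2+\sigma_{\mathbf e}'^2)\big)^{1/2}\le\min\{1,\ (2\sigma_{\mathbf e}/\sigma'_{\mathbf e})^{1/2}\}.$$

This proves Eq. (5). The choices $\mathbf e=\mathbf u'$ and $\mathbf e=\mathbf v$ give Eq. (6). ∎

The sharp constants require a bound without the factor $C_0$.

**Property 4 (A gap in length):** Let $H\ge2$ and $a\ge H^3$. If $\ell\le a$, $w\le H^2$ and $\ell'\ge ae^{R_\mu+1/H}$, then $|\langle g,g'\rangle|\le\mu$.

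*Proof:* Put $s=ae^{1/H}$, so that $\ell^2+3w^2\le s^2$, and let $T(\mathbf x)=(\mathbf x-\mathbf b)\cdot\mathbf u'$. Under the density $g^2$ we have $T=c_1Y_1+c_2Y_2$, where $|c_1|\le\ell$, $|c_2|\le w$, and $Y_1,Y_2$ are independent with densities $\varphi^2,\psi_m^2$. The moment generating functions of $\varphi^2$ and $\psi_2^2$ are

$$e^{t^2/8}\qquad\text{and}\qquad(1+t^2/6+t^4/48)\,e^{t^2/8}\le e^{3t^2/8}.$$

Hence $\int e^{tT}g^2\le e^{s^2t^2/8}$. Let $\lambda=s^{-2}-\ell'^{-2}$. Averaging over a centered normal $t$ of variance $2\lambda$ gives

$$\int e^{\lambda T^2}g^2\le(1-\lambda s^2/2)^{-1/2}.$$

Under $g'^2$, the variable $T$ is normal with variance $\ell'^2/4$. Whatever its mean,

$$\int e^{-\lambda T^2}g'^2\le(1+\lambda\ell'^2/2)^{-1/2}.$$

By Cauchy–Schwarz, $|\langle g,g'\rangle|^2$ is at most the product of these bounds, which is $1/\cosh\ln(\ell'/s)\le\mu^2$. ∎

## III. Lower Bounds for Arbitrary Partitions

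Call sets $K_1,\dots,K_L\subseteq\mathcal D$ *separated* if $|\langle g,g'\rangle|\le\mu_0$ for atoms in different sets. By Property 1, a fiber must lose an interval of lengths whenever it passes from one set to another. We show that most fibers have to make such passages. The reason is that a short atom is tied to a point, while a long atom is tied to a line.

### A. Points and Lines

The first lemma is known. It is the Heisenberg Loomis–Whitney inequality [12, Thm. 1.3] in other coordinates, and is closely related to the $L^{3/2}\to L^3$ bound for the Radon transform [13]. We include a short proof by Christ's method of refinements [14].

**Lemma 1 (Incidences):** Let $\pi_1(x,y,s)=(x,y)$ and $\pi_2(x,y,s)=(y-sx,s)$. Every compact $F\subset\mathbb R^3$ satisfies

$$|F|^3\le32\,|\pi_1F|^2\,|\pi_2F|^2.$$

*Proof:* Assume $|F|>0$ and put $\alpha_i=|F|/(2|\pi_iF|)$. Call $(x,y)$ rich if $S_{x,y}=\{s:(x,y,s)\in F\}$ has measure at least $\alpha_1$. At least half of the volume of $F$ lies over rich points. The map $(x,y,s)\mapsto(x,y-sx,s)$ preserves volume. Hence, for some $(c,s_0)\in\pi_2F$, the set $X$ of those $x$ for which $(x,c+s_0x)$ is rich has measure at least $\alpha_2$.

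For $x\in X$ and $s\in S_{x,c+s_0x}$, the point $(c+(s_0-s)x,\,s)$ belongs to $\pi_2F$. This map of $(x,s)$ is injective for $s\ne s_0$, with Jacobian $|s-s_0|$. The integral of $|s-s_0|$ over a set of measure at least $\alpha_1$ is at least $\alpha_1^2/4$. Thus $|\pi_2F|\ge\alpha_2\alpha_1^2/4$, which is the claim. ∎

**Lemma 2 (Fibers that meet a set twice):** Fix $W>1$. Let $K_1,\dots,K_L$ be separated and let $h,h'\in[0,H]$. Let $F_i$ be a measurable set of fibers with $w\le W$ on which $(K_i)_z$ meets both $I=[h,h+\eta]$ and $I'=[h',h'+\eta]$. Then

$$\sum_iQ(F_i)^{3/4}\le C\,(ne^{h-h'})^{1/2}.\tag{7}$$

*Proof:* Since $t\mapsto t^{3/4}$ is subadditive, we may split the fibers into a bounded number of classes and treat each separately. We thus assume that the type is fixed, that $\ln w$ lies in an interval of length $\eta$, and that $|\theta|\le\pi/4$. The other directions follow by exchanging the axes. Write $\mathbf b=(x,y)$ and $s=\tan\theta$.

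Divide $[0,n]$ into $N_1\le Cne^{-h'}$ equal intervals $X$ of length at most $\eta e^{h'}$. Divide $[-1,1]$ into $N_2\le Ce^{h}$ equal intervals $S$ of length at most $\eta e^{-h-\eta}$. Fix $X$ and $S$. Let $F_i'$ be any compact subset of $F_i\cap\{x\in X,\ s\in S\}$, and let $\bar F_i$ be its image in the coordinates $(x,y,s)$. Then $Q(F_i')\le|\bar F_i|/n^2$.

The sets $\pi_1\bar F_i$ are pairwise disjoint. Otherwise two atoms from different sets $K_i$, with log-lengths in $I$, would have the same center and directions within $\eta e^{-h-\eta}\le\eta w/\ell$. This contradicts Property 2.

The sets $\pi_2\bar F_i$ are also pairwise disjoint. Otherwise two atoms from different sets, with log-lengths in $I'$, would have the same axis and centers within $\sqrt2\eta e^{h'}\le2\eta\ell$. This again contradicts Property 2.

The two families lie in $X\times[0,n]$ and $[-n,2n]\times S$, whose areas are $n^2/N_1$ and $6n/N_2$. Lemma 1 and the Cauchy–Schwarz inequality give

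$$\sum_iQ(F_i')^{3/4}\le Cn^{-3/2}\sum_i|\pi_1\bar F_i|^{1/2}|\pi_2\bar F_i|^{1/2}\le C(N_1N_2)^{-1/2}.$$

Take the supremum over the compact subsets, and sum over the $N_1N_2$ pairs $(X,S)$. The result is $C(N_1N_2)^{1/2}$, which proves Eq. (7). ∎

### B. The Cost of Separation

**Lemma 3 (General lower bound):** Fix $W>1$ and an integer $k\ge1$, and let $n$ be large. Let $K_1,\dots,K_L$ be measurable and separated, with $\nu(K_i)\le1/L$, and let $E$ be the complement of their union. Suppose that, on every fiber, the sets $(K_i)_z$ are at mutual distance at least $G>0$. Then, for $0<t\le\min\{kG,H/2\}$,

$$\bar H\nu(E)\ge t\left(1-W^{-2}-CJ\Big(\frac{e^{2t/k}\,n^{2-2/k}}{L}\Big)^{1/4}\right),\tag{8}$$

where $J=(1+t)^2$ if $k=1$, and $J=H^2$ otherwise.

*Proof:* Replacing the $K_i$ by compact subsets preserves the hypotheses and can be done with an arbitrarily small increase of $\nu(E)$. We may therefore assume that they are compact.

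Call a fiber *cheap* if $w\le W$ and $|E_z|<t$. Read $\bigcup_i(K_i)_z$ in increasing order, and split it into maximal runs with a constant index $i$. Consecutive runs are separated by an interval of $E_z$ of length at least $G$. A cheap fiber thus has at most $k$ runs, and one of them has measure at least

$$\Delta=(H-\ln W-t)/k\ge H/(3k).$$

The endpoints of this run lie in intervals $I=[h,h+\eta]$ and $I'=[h',h'+\eta]$, where $h,h'\in\eta\mathbb Z\cap[0,H]$ and $h'-h\ge\Delta-\eta$. At most $CJ$ such pairs occur. This is immediate for $k\ge2$. For $k=1$, it holds because the only run starts in $[0,\ln W+t]$ and ends in $[H-t,H]$.

Fix one pair. Let $F_i$ be the set of fibers with $w\le W$ on which $(K_i)_z$ meets $I$ and $I'$ and has measure at least $H/(3k)$. By Eq. (2), $Q(F_i)\le3k/L$. Lemma 2 yields

$$\sum_iQ(F_i)\le(3k/L)^{1/4}\sum_iQ(F_i)^{3/4}\le CL^{-1/4}(ne^{-\Delta})^{1/2}.$$

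Summing over the pairs shows that the cheap fibers have probability at most $CJ(e^{2t/k}n^{2-2/k}/L)^{1/4}$. Every other fiber with $w\le W$ has $|E_z|\ge t$, so Eq. (2) gives Eq. (8). ∎

Lemma 3 is useful when $L$ is large. A path-counting argument, in the spirit of those in [10], [11], covers small $L$ as well.

**Theorem 1 (Any number of sub-dictionaries):** There is $c=c(\mu_0)>0$ such that $\delta^*\ge c/\ln n$ for all sufficiently large $n$, all $L\ge4$ and all $\mu\le\mu_0$.

*Proof:* Suppose that the sets $K_i=\mathcal D_i\setminus E$ are separated and that $\bar H\nu(E)\le c$. Call a fiber *good* if $m=1$, $w\le4$ and $|E_z|<\eta/2$. Every subinterval of $[\ln w,H]$ of length $\eta/2$ then contains a retained atom. By Property 2, all retained atoms of the fiber lie in one $K_i$. Call this $i$ its color.

Two good fibers have the same color in each of the following cases.

- They have the same center, and both $\theta$ and $\ln w$ differ by at most $\eta/2$. Apply Property 2 to retained atoms with $\ell\le we^{\eta/2}$.
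- They have the same width and axis, and their centers are within $\eta n$. Apply Property 2 to retained atoms with $\ell\ge ne^{-\eta/2}$.

Draw $z,z'$ independently from $Q$ conditioned on $\{m=1,\ w\le4\}$, and let $\theta^*$ be the direction of $\mathbf b'-\mathbf b$. Join them by the chain

$$(\mathbf b,\theta,w)\to(\mathbf b,\theta^*,w')\to(\mathbf b',\theta^*,w')\to(\mathbf b',\theta',w').$$

Divide each stage into $\lceil4/\eta\rceil$ equal steps in $(\mathbf b,\theta,\ln w)$, with angles moving along the shorter arc. Every step is of one of the two kinds above.

Each fiber of the chain has a bounded density with respect to $Q$. Indeed, given either center, $\theta^*$ has density at most 2. An interpolant of two independent variables with bounded densities has a bounded density, as one sees by conditioning on the variable with the smaller weight. This covers the first and third stages. For a center $\mathbf p$ in the first half of the second stage, $(\mathbf p,\mathbf b')$ has density at most $4n^{-4}$, so $(\mathbf p,\theta^*)$ has density at most $8n^{-2}$. The second half is symmetric.

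By Eq. (2), $Q(|E_z|\ge\eta/2)\le2c/\eta$. If $c$ is small, the whole chain is therefore good with probability at least $0.9$, and then $z$ and $z'$ share a color. Some color thus has conditional probability at least $0.9$. Since $Q(m=1,\ w\le4)=15/32$, this color satisfies

$$\nu(K_i)\ge0.9\cdot\frac{15}{32}\cdot\frac{H-2}{\bar H}>\frac14$$

for large $n$, which contradicts balance. ∎

## IV. Optimal Partitions and Comparison with Space Partitioning

### A. Space Partitioning

Divide $[0,n]^2$ into $L$ equal squares $\Omega_i$. The partition $\mathcal P_\Omega$ of [1] assigns each atom to the square that contains its center.

**Lemma 4 (The cost of space partitioning):** With $r=2\sqrt{\ln(C_0L/\mu)}$,

$$\Big(1-\frac L{n^2}\Big)\Big(\frac12\ln L-C\Big)\le\bar H\delta(\mathcal P_\Omega,\mu)\le\bar H\delta_1(\mathcal P_\Omega,\mu)\le\frac12\ln L+\ln(4r)+1.$$

*Proof:* For the upper bound, remove each atom whose center is within $r\ell$ of the boundary of its square. Retained atoms in different squares have $|\mathbf b-\mathbf b'|\ge r(\ell+\ell')$. Eq. (5) bounds their inner product by $C_0e^{-r^2/4}=\mu/L$. The removed measure, multiplied by $\bar H$, is at most

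$$\int_0^H\min\{1,\,4r\sqrt L\,e^h/n\}\,dh\le\ln(4r\sqrt L)+1.$$

For the lower bound, consider any admissible removal and fix $m,\theta,w,\ell$. By Property 2, the retained centers on a segment of direction $\theta$ and length $2\eta\ell$ all lie in one square. They occupy a length of at most $\sqrt2n/\sqrt L$. Each chord of the image is covered by $Cn/\ell$ such segments. Integrating over parallel chords, the retained fraction of centers is at most $Cn/(\ell\sqrt L)$. Now integrate the complementary fraction over $H-\frac12\ln L\le\ln\ell\le H$ and $w\le n/\sqrt L$. ∎

For fixed $L$ and $\mu$, the order $1/\ln n$ in Theorem 1 is therefore exact.

### B. Hybrid Partitioning

Divide the directions into $L$ equal arcs $\Theta_i$. The *hybrid partition* $\mathcal P_{\rm hyb}$ has the parts

$$\mathcal D_i=\{\ell<\sqrt n,\ \mathbf b\in\Omega_i\}\ \cup\ \{\ell\ge\sqrt n,\ \theta\in\Theta_i\}.$$

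It is balanced. We call the atoms of the first kind short, and the others long.

**Lemma 5 (The cost of hybrid partitioning):** If $L\le n^{1/8}$ and $L^{-1/4}\le\mu\le\mu_0$, then

$$\delta_1(\mathcal P_{\rm hyb},\mu)\le R_\mu/\bar H+O(H^{-2}).$$

*Proof:* Let $\mu'=(1-1/H)\mu$. Since $dR_\mu/d\ln(1/\mu)=2\coth R_\mu$ is bounded for $\mu\le\mu_0$, we have $R_{\mu'}=R_\mu+O(1/H)$. Remove an atom if any of the following holds:

- its width exceeds $H$;
- its center is within $\kappa=n/(H^2\sqrt L)$ of the boundary of its square;
- its direction is within $1/(H^2L)$ of an end of its arc;
- its length satisfies $\sqrt n\le\ell<\sqrt n\,e^{R_{\mu'}+1/H}$.

By Eq. (3), the removed measure obeys the stated bound. Consider two retained atoms.

(a) Suppose that $g'$ is long and that their arcs differ. The last term in Eq. (6) gives $|\langle g,g'\rangle|\le CH^{3/2}L^{1/2}n^{-1/4}$.

(b) Suppose that $g$ is short and that their squares differ. For large $n$ we have $\ell\le\kappa/H$. If also $\ell'\le\kappa/H$, Eq. (5) gives $C_0e^{-H^2/8}$. Otherwise the first term in Eq. (6) gives $C_0H^{3/2}L^{1/4}n^{-1/4}$.

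Since $\mu\ge L^{-1/4}$ and $L^{7/4}n^{-1/4}\le n^{-1/32}$, all these bounds are below $\mu/(HL)$ for large $n$.

Take a set of retained atoms with at most one per part, and fix a member $g$. If $g$ is short, the other short members fall under (b). The long members have distinct arcs, so all but at most one fall under (a). If $g$ is long, the other long members fall under (a), and all but at most one of the short members fall under (b). The exceptional pair consists of a short and a long atom, so Property 4 bounds its inner product by $\mu'$. The total is at most $\mu'+\mu/H=\mu$. ∎

### C. Multiband Partitioning

For larger $L$, we cut the lengths into bands and use both position and orientation within each band.

**Lemma 6 (The cost of multiband partitioning):** Fix an integer $k\ge1$ and $\epsilon>0$. If $L\le n^{2-2/(k+1)-\epsilon}$, there is a balanced partition $\mathcal P_k$ such that:

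1. $\delta(\mathcal P_k,\mu)\le kR_\mu/\bar H+O(H^{-2})$ whenever $R_\mu\le H/(k+1)$;
2. $\tau(\mathcal P_k,\mu)\le2kR_\mu/\bar H+O(H^{-2})$ for each fixed $\mu$.

*Proof:* Let $\rho=n^{1/(k+1)}$ and $\ell_j=\rho^j$. For $0\le j\le k$, band $j$ consists of the atoms with $\ell_j\le\ell<\ell_{j+1}$, and the last band also includes $\ell=n$.

*Cells.* In band $j$, divide the directions into $\lceil\ell_j/H^4\rceil$ equal arcs. Band 0 has a single arc. Every arc has length at most $\pi H^4/\ell_j$, and at least $H^4/\ell_j$ if $j\ge1$ and $n$ is large. For an arc with central direction $\mathbf u_0$ and normal $\mathbf v_0$, tile the plane with rectangles of sides $H^3\ell_{j+1}$ along $\mathbf u_0$ and $H^7\rho$ along $\mathbf v_0$. A *cell* consists of the atoms with a given band, arc and rectangle. Its measure is at most $H^{14}\rho^2/n^2$.

Call an atom *interior* if it meets three conditions:

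- its width is at most $H$;
- if $j\ge1$, its direction is at least $H^2/\ell_j$ from the ends of its arc;
- its center is at least $H\ell_{j+1}$ from the sides of its rectangle along $\mathbf u_0$, and at least $H^5\rho$ from them along $\mathbf v_0$.

On average over translations of a tiling, the last condition fails on a fraction at most $4H^{-2}$ of the image. For each arc, choose a translation that does no worse. The non-interior atoms then have measure $O(H^{-2})$.

*Balancing.* Fill the $L$ parts in succession with whole cells, splitting a cell when necessary to reach measure exactly $1/L$. At most $L-1$ cells are split, and their total measure is at most $H^{14}n^{-\epsilon}$. Let $N$ be the union of the split cells and the non-interior atoms, so that $\nu(N)=O(H^{-2})$.

*Atoms in the same band.* Let $g\notin N$, and let $g'$ lie in another part but in the same band $j$. Their cells differ. If their arcs differ, then $j\ge1$ and Eq. (6) gives

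$$|\langle g,g'\rangle|\le CH^{-1/2}(\ell_j/\ell')^{1/2}.\tag{9}$$

If their arcs coincide, we claim that, for large $n$,

$$|\langle g,g'\rangle|\le H^{-1}\rho^{-1/2}.\tag{10}$$

For $w'>H^4\rho$, this follows from Eq. (6). Otherwise both atoms have $\sigma_{\mathbf u_0}\le\ell_{j+1}$ and $\sigma_{\mathbf v_0}\le3H^4\rho$. Their centers differ by at least $H\ell_{j+1}$ along $\mathbf u_0$, or by at least $H^5\rho$ along $\mathbf v_0$. Eq. (5) then gives $C_0e^{-H^2/72}$, which implies Eq. (10).

*Proof of 1).* Remove $N$ and the atoms with $\ell_j\le\ell<\ell_je^{R_\mu+1/H}$ for some $1\le j\le k$. By Eq. (3), this has the stated measure. Retained atoms in different bands are covered by Property 4. For retained atoms in the same band and different parts, the right sides of Eqs. (9) and (10) are at most $e^{-R_\mu/2}\le\mu$.

*Proof of 2).* By Eq. (3), it suffices to show that $g\notin N$ is not a border atom if $|\ln(\ell/\ell_j)|\ge R_\mu+1/H$ for all $1\le j\le k$. Let $g'$ belong to another part. In the same band, Eqs. (9) and (10) give an inner product $o(1)$. If $\ell<\ell_j\le\ell'$, apply Property 4 with $a=\ell_je^{-R_\mu-1/H}$. If $\ell'<\ell_j\le\ell$ and $w'\le H^2$, apply it with $a=\ell_j$ and the atoms exchanged. If $w'>H^2$, Eq. (6) gives $C_0H^{-1/2}$. In every case the inner product is at most $\mu$ for large $n$. ∎

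### D. Optimal Costs

We write $A\sim B$ when $A/B\to1$ as $n\to\infty$.

**Theorem 2 (The optimal removal cost):** Fix $\epsilon>0$ and $A>0$. Suppose that $L\to\infty$, $L\le n^{1-\epsilon}$ and $L^{-A}\le\mu\le\mu_0$. Then

$$\delta^*\sim\frac{\min\{\frac12\ln L,\ R_\mu\}}{\ln n},\qquad\delta(\mathcal P_\Omega,\mu)\sim\frac{\ln L}{2\ln n}.\tag{11}$$

Consequently, $\delta(\mathcal P_\Omega,\mu)\sim\delta^*$ if and only if $\mu\le L^{-1/4+o(1)}$. If in addition $L\le n^{1/8}$, then $\delta_1^*\sim\delta^*$, and the better of $\mathcal P_\Omega$ and $\mathcal P_{\rm hyb}$ attains this value asymptotically.

*Proof:* Take any balanced partition and admissible removal $E$, and put $K_i=\mathcal D_i\setminus E$. By Property 1, Lemma 3 applies with $G=R_\mu$. Fix $\zeta\in(0,1)$ and choose

$$k=1,\qquad t=\min\{R_\mu,\ \tfrac{1-\zeta}2\ln L\}.$$

The last term in Eq. (8) is $O((\ln L)^2L^{-\zeta/4})$, which tends to zero. Letting $n\to\infty$, and then $W\to\infty$ and $\zeta\to0$, proves the lower bound on $\delta^*$.

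In Lemma 4 we have $\ln r=O(\ln\ln L)$. Both $\delta$ and $\delta_1$ are therefore asymptotic to $\ln L/(2\ln n)$ for $\mathcal P_\Omega$. This matches the lower bound when $R_\mu\ge\frac12\ln L$. In the opposite case, $R_\mu<H/2$, and Eq. (4) gives $\mu>L^{-1/4}$. Lemma 6 with $k=1$ then matches the lower bound for $\delta^*$, and Lemma 5 does so for $\delta_1^*$ when $L\le n^{1/8}$. Their errors $O(H^{-2})$ are negligible because $R_\mu\ge R_{\mu_0}$. The criterion on $\mu$ follows from Eqs. (4) and (11). ∎

**Theorem 3 (Fixed coherence):** Fix $\mu\in(0,1)$, an integer $k\ge1$ and $\epsilon>0$. Suppose that $L\to\infty$ and $L\le n^{2-2/(k+1)-\epsilon}$. If $k\ge2$, suppose also that $L\ge n^{2-2/k+\epsilon}$. Then

$$\delta^*\sim\frac{k\operatorname{arccosh}\mu^{-2}}{\ln n},\qquad\tau^*\sim\frac{2k\operatorname{arccosh}\mu^{-2}}{\ln n}.\tag{12}$$

*Proof:* Lemma 6 gives the upper bounds. For the lower bound on $\delta^*$, use Lemma 3 with $\mu_0=\mu$, $G=R_\mu$ and $t=kG$. The assumptions on $L$ make the last term in Eq. (8) tend to zero. Then let $W\to\infty$.

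For $\tau^*$, let $K_i$ be the set of non-border atoms of $\mathcal D_i$. These sets are separated. Suppose that $(K_i)_z$ and $(K_j)_z$, with $i\ne j$, contain points less than $2R_\mu$ apart. By Property 1, the atom at their midpoint has inner product above $\mu$ with both. It must then belong to both $\mathcal D_i$ and $\mathcal D_j$, which is impossible. Lemma 3 therefore applies with $G=2R_\mu$ and $t=kG$. ∎

For comparison, if $L=n^{\lambda+o(1)}$ with $0<\lambda<2$ and $\mu$ is fixed, Lemma 4 shows that space partitioning loses a fraction $\lambda/2+o(1)$ of the dictionary.

## V. Application to MTP

### A. Atom Selection

Given a signal $f$ and a threshold $\gamma$, MTP takes an atom from every part that passes the test

$$\sup_{g\in\mathcal D_i}|\langle f,g\rangle|\ge\gamma\sup_{g\in\mathcal D}|\langle f,g\rangle|.$$

If $f$ is a single atom, any second selection is superfluous.

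**Corollary 1:** Fix $\gamma\in(0,1)$, and let $L$ and $k$ be as in Theorem 3. Draw $f$ from $\nu$. Over balanced partitions chosen in advance, the infimum of the probability that two or more parts pass the test is asymptotic to $2k\operatorname{arccosh}(\gamma^{-2})/\ln n$.

*Proof:* The probability lies between $\tau(\mathcal P,\gamma)$ and $\tau(\mathcal P,\gamma')$ for every $0<\gamma'<\gamma$. Apply Theorem 3 and let $\gamma'\to\gamma$. ∎

### B. Energy Captured by a Batch

**Corollary 2:** Let $L\le n^{1/8}$ and $L^{-1/4}\le\mu\le\mu_0$. One can remove a fraction at most $(1+o(1))R_\mu/\ln n$ of the atoms so that the following holds. If $g_1,\dots,g_M$ are retained atoms from distinct parts of $\mathcal P_{\rm hyb}$, and $P_V$ is the orthogonal projection onto their span, then every $f$ satisfies

$$\frac1{1+\mu}\sum_{i=1}^M|\langle f,g_i\rangle|^2\le\|P_Vf\|_2^2\le\frac1{1-\mu}\sum_{i=1}^M|\langle f,g_i\rangle|^2.$$

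*Proof:* By Lemma 5 and Geršgorin's theorem, the Gram matrix $\mathbf G$ has its eigenvalues in $[1-\mu,1+\mu]$. Moreover $\|P_Vf\|_2^2=\mathbf c^*\mathbf G^{-1}\mathbf c$, where $c_i=\langle f,g_i\rangle$. ∎

On the reduced dictionary, the energy bound [1, Eq. (18)] thus holds with denominator $1+\mu$ for every batch, without a coherence test during the pursuit. A pairwise bound alone would give $1+(M-1)\mu$.

### C. Finite Dictionaries

The lower bounds on $\delta^*$ also apply to sampled dictionaries. Suppose that $\mathcal D$ is divided into pieces of equal measure and $L^2$ diameter at most $\zeta$, and that one atom is chosen from each. A balanced partition of these atoms, with a removal that achieves coherence $\mu$, extends piece by piece to $\mathcal D$. The removed fraction is unchanged and the coherence is at most $\mu+2\zeta$. The lower bounds therefore hold with $\mu+2\zeta$ in place of $\mu$, provided that this value is at most $\mu_0$.

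## VI. Conclusions

We have determined, in the ranges of Theorems 2 and 3, how much of the anisotropic dictionary must be given up to obtain a balanced incoherent partition. In the range of Theorem 2, space partitioning is optimal to first order for $\mu\le L^{-1/4}$. For fixed $\mu$, combining position with orientation reduces its cost by a factor of order $\ln L$. The values $L=64$ and $\mu\le1/4$ considered in [1] fall on the side where space partitioning is optimal. This is only an indication for $256\times256$ images, since our results are asymptotic.

Our costs count atoms under the sampling density $\nu$, and do not measure the distortion of a particular image. Other densities, such as those with a fixed number of orientations, require a separate analysis. The exact constant for bounded $L$ and the behavior at the critical values $L=n^{2-2/k}$ also remain open.
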